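# Nearly Linear Pruning for Almost Every Problem of Mixed Open-loop and Closed-loop Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that pays to observe the state of a finite Markov decision process must choose among exponentially many open-loop action sequences. We show that this explosion can be avoided for all models outside a set of measure zero. For almost every model, with or without discounting, a dominance rule leaves only $m^{1+o(1)}$ memory states at depth $m$ and preserves an optimal policy for every sensing cost and horizon. The same holds for arbitrary invertible transition matrices after a generic perturbation by rare random resets, with generic rewards. The exponent 1 cannot be improved on an open set of undiscounted two-state models. For almost every model, an exactly optimal $H$-step policy can therefore be computed in $H^{3+o(1)}$ arithmetic operations, and an average reward within $\delta$ of optimal can be reached in $(\log 1/\delta)^{3+o(1)}$ operations. The exponents are independent of the numbers of states and actions. The constants depend on the model, and we do not estimate them.

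## 1 Introduction

When observations are costly, a controller does well to take several actions between one observation and the next. Hansen, Barto, and Zilberstein (1997) formulated reinforcement learning for this setting using memory states, each consisting of the last observed state and the actions taken since. With action set $A$, there are $|A|^m$ memory states at depth $m$ below each observed state. They identified this growth as the main obstacle and gave a pruning rule that preserves optimality. The rule removed most of the memory states in an example, but their theorem does not bound the number that remain.

How much can be pruned in general is a basic question about this model. When sensing is prohibitively expensive the process is unobservable, and finite-horizon planning is NP-hard (Papadimitriou & Tsitsiklis, 1987). Kapoor and Nair (2025) bound the discounted loss caused by limiting the depth, but solve the limited problem at a cost exponential in the depth. The closest positive results are those of Wu and He (2020), who prune open-loop sequences for switched linear systems by keeping the vertices of a convex hull. They prove polynomial growth for special families, such as commuting matrices, families with at most one matrix of rank above one, and certain pairs of $2\times2$ matrices.

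In this paper we prove that, for almost every model with any numbers of states and actions, dominance pruning reduces $|A|^m$ to $m^{1+o(1)}$. We also show that linear growth occurs on an open set of models. The result is in the spirit of Beier and Vöcking's (2004) analysis of dominance pruning for random knapsack problems. There, each decision comes with its own random number. Here, a fixed number of parameters must control arbitrarily many decisions.

The average-reward version of the problem belongs to ergodic optimization. Bressaud and Quas (2007) show that periodic sequences approach the optimum faster than any inverse power of the period. We obtain a nearly exponential rate for almost every model, together with an algorithm. Exactly periodic optima are known for generic Lipschitz rewards (Contreras, 2016), and for almost every member of a generic family of rewards over an analytic expanding circle map (Gao, Shen, & Zhang, 2025). Those results perturb in an infinite-dimensional space, and do not apply to the prescribed finite-dimensional family that a Markov decision process (MDP) provides.

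## 2 Dynamic programming with sensing costs

A *model* has $n\ge2$ states, a finite set $A$ of control actions, and for each $a\in A$ a stochastic matrix $P_a$ and a reward vector $r_a\in\mathbb R^n$. We fix a discount factor $\gamma\in(0,1]$. After any control action, the controller may pay $c\ge0$ to see the current state exactly. Sensing takes no time.

For a state $x$ and a word $w=a_1\cdots a_m$ over $A$, the *memory state* $xw$ has depth $m$. Its state distribution and accumulated reward are

$$p(xw)=e_xP_{a_1}\cdots P_{a_m},\qquad g(xw)=\sum_{i=0}^{m-1}\gamma^i\,p(xa_1\cdots a_i)\,r_{a_{i+1}},$$

where $e_x$ is a unit row vector. The memory states with a given $x$ form a tree.

Let $V_k(x)$ be the optimal value when $x$ has just been observed and $k$ control actions remain, and let $V_0$ be a terminal reward. The controller either finishes in open-loop mode or senses after some word, so

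$$V_k(x)=\max\Big\{\max_{|w|=k}\big[g(xw)+\gamma^kp(xw)V_0\big],\ \max_{1\le|w|<k}\big[g(xw)+\gamma^{|w|}\big(p(xw)V_{k-|w|}-c\big)\big]\Big\}.\tag{1}$$

The *span* of a vector is its largest entry minus its smallest. Let $\rho(P)$ be the largest total variation distance between two rows of the same $P_a$. Multiplication by $P_a$ shrinks spans by the factor $\rho(P)$. All the models we consider have $\rho(P)<1$. Choose any positive number

$$R\ \ge\ \max_a \operatorname{span}(r_a)/(1-\rho(P)).$$

The vectors of span at most $R$ are closed under $\varphi\mapsto r_a+\gamma P_a\varphi$, under adding constants, and under pointwise maxima. By (1), if $\operatorname{span}(V_0)\le R$ then $\operatorname{span}(V_k)\le R$ for all $k$ and $c$.

## 3 Limiting the Growth of the Tree

We compare memory states that have the same root and the same depth.

**Pruning rule:** *The memory state $xw$ of depth $m$ survives if, for some vector $\varphi$ of span at most $R$, the word $w$ maximizes $g(xw)+\gamma^mp(xw)\varphi$ among all words of length $m$. Otherwise it is pruned.*

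The rule itself is not new. It is a forward version of the dominance test for partially observable MDPs (Monahan, 1982), and is close to the rule of Wu and He (2020).

Every maximizer in (1) survives, so one pruned tree serves all horizons, all sensing costs, and all terminal rewards of span at most $R$. The parent of a survivor also survives, as can be seen by replacing $\varphi$ with $r_a+\gamma P_a\varphi$. Hence each level can be built by comparing only the children of the previous level's survivors. Each test is a linear program in $n$ variables.

Our results hold for almost every model in two senses.

**Definition:** *A statement holds for almost every model if both of the following are true.*

*(a) It holds for Lebesgue-almost every $(P_a,r_a)_{a\in A}$.*

*(b) For every choice of invertible stochastic matrices $P^0_a$, it holds for the model with transition probabilities*

$$P_a(x,y)=(1-\varepsilon)P_a^0(x,y)+\varepsilon\,\pi_a(y),\tag{2}$$

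*for Lebesgue-almost every $\varepsilon\in(0,1)$, distributions $\pi_a$, and rewards $r_a$.*

In (b), an action resets the state with probability $\varepsilon$, which may be arbitrarily small. The matrices $P_a^0$ may be sparse or chosen by an adversary. Any stochastic matrix can be made invertible by mixing in an arbitrarily small probability of staying in place.

**Theorem 1:** *Fix $n$, $A$, and $\gamma\in(0,1]$. For almost every model, and every $R$ as above, there is a constant $C$ such that at each depth $m\ge3$ at most*

$$m\,\exp\!\big(C(\log\log m)^2\big)$$

*memory states survive in each tree. Consequently, for every sensing cost and every terminal reward of span at most $R$, an exactly optimal $H$-step policy can be computed in $H^{3+o(1)}$ operations.*

An operation is an arithmetic operation or comparison on real numbers. Constants and $o(1)$ terms depend on the model and on $R$. All the theorems are proved in the appendix.

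The bound also applies to a learner whose estimates of the model converge. Fix $H$, and take $R$ strictly above its lower bound. Survival is a closed condition on the model, so up to depth $H$ the estimated tree is eventually a subtree of the true pruned tree. There are finitely many deterministic $H$-step policies, so the policy computed from the estimates is eventually optimal.

Now let $\gamma=1$ and $V_0=0$, and let $G_c=\lim_k V_k(x)/k$ be the optimal average reward. Forcing an observation at depth $D$ can cost on the order of $c/D$ per step, so we allow a branch to end in a loop. A *controller of depth $D$* is of one of two kinds. It either assigns to each observed state a survivor of depth between $1$ and $D$, followed by sensing, or it never senses and repeats forever a nonempty final segment of one survivor of depth at most $D$.

**Theorem 2:** *Let $\gamma=1$. For almost every model and every $c\ge0$, the best controller of depth $D$ has average reward at least $G_c-\exp(-D^{1-o(1)})$, and it can be found in $D^{3+o(1)}$ operations. The $o(1)$ terms may depend on $c$.*

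Thus accuracy $\delta$ is reached at depth $(\log1/\delta)^{1+o(1)}$, after $(\log1/\delta)^{3+o(1)}$ operations. We do not assume that it is optimal to sense at finite intervals. The theorem gives a rate of convergence, but not a test for when a given accuracy has been reached.

## 4 Examples

Some models must be excluded from Theorem 1, even among those with positive transition probabilities. Identify three states with the vertices of a triangle whose interior contains $(0,0)$ and $(1,1)$, and identify distributions with points $(y,z)$ of the triangle. Let all rewards be zero, and let action $a\in\{0,1\}$ act by

$$(y,z)\ \mapsto\ (a+\lambda y,\ a+2\lambda ay+\lambda^2z).$$

For small $\lambda\in(0,1/2)$ both maps send the triangle into its interior, so they define positive stochastic matrices. Both multiply $z-y^2$ by $\lambda^2$. The $2^m$ distributions at depth $m$ are therefore distinct points of one parabola. Each uniquely maximizes some linear function, so nothing is pruned.

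The second example shows that the exponent in Theorem 1 is sharp. There are two states, and we represent a distribution by a number $\beta\in[-2,2]$, with the states at the endpoints. There are two actions, $+$ and $-$. Action $a$ earns $\mu_a+\beta q_a$ and moves $\beta$ to $t_a+\beta Q_a$. Consider the parameter values

$$t_\pm=\pm1,\qquad Q_\pm=0,\qquad q_\pm=\mp1,\qquad \mu_\pm=\pm\tfrac32.\tag{3}$$

**Theorem 3:** *Let $\gamma=1$. Take any model sufficiently close to (3) with $Q_+,Q_->0$, and the tree rooted at $\beta=2$. At every odd depth $m\ge3$, at least $(m-3)/4$ memory states survive, and each of these is the unique maximizer for some $\varphi$ allowed by the pruning rule.*

In this example it is best to alternate the two actions. The root favors starting with $-$, and the terminal reward favors ending with $+$. A word of odd length must then repeat an action somewhere, and small changes in the terminal reward move the best place for the repetition across half of the word.

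## 5 Conclusion

For almost every model, the tree of memory states can be pruned to nearly linear width without loss of optimality. Exact planning then takes polynomially many operations in the horizon, and average-reward planning takes polynomially many in the number of digits of accuracy.

We have not bounded the constants in terms of the number of states or the size of the perturbation. The perturbation (2) also makes every transition possible, so our results do not cover perturbations that preserve a sparse transition graph. Finally, we have not shown that the error in Theorem 2 becomes exactly zero at a finite depth.

## References

Aubry, S. & Le Daeron, P.Y. (1983) The discrete Frenkel-Kontorova model and its extensions I. *Physica D* 8:381-422.

Basu, S.; Pollack, R.; & Roy, M.-F. (2006) *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.

Beier, R. & Vöcking, B. (2004) Random knapsack in expected polynomial time. *J. Computer and System Sciences* 69:306-329.

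Bochi, J. & Rams, M. (2016) The entropy of Lyapunov-optimizing measures of some matrix cocycles. *J. Modern Dynamics* 10:255-286.

Bressaud, X. & Quas, A. (2007) Rate of approximation of minimizing measures. *Nonlinearity* 20:845-853.

Cassaigne, J. (1997) Complexité et facteurs spéciaux. *Bull. Belgian Math. Soc.* 4:67-88.

Contreras, G. (2016) Ground states are generically a periodic orbit. *Inventiones Math.* 205:383-412.

Falconer, K.J. (1988) The Hausdorff dimension of self-affine fractals. *Math. Proc. Cambridge Phil. Soc.* 103:339-350.

Gao, R.; Shen, W.; & Zhang, R. (2025) Typicality of periodic optimization over an expanding circle map. arXiv:2501.10949.

Hansen, E.A.; Barto, A.G.; & Zilberstein, S. (1997) Reinforcement learning for mixed open-loop and closed-loop control. In *Advances in Neural Information Processing Systems 9*. MIT Press.

Kapoor, V. & Nair, J. (2025) MDPs with a state sensing cost. arXiv:2505.03280.

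Kővári, T.; Sós, V.T.; & Turán, P. (1954) On a problem of K. Zarankiewicz. *Colloquium Math.* 3:50-57.

Megiddo, N. (1984) Linear programming in linear time when the dimension is fixed. *J. ACM* 31:114-127.

Monahan, G.E. (1982) A survey of partially observable Markov decision processes: Theory, models, and algorithms. *Management Science* 28:1-16.

Papadimitriou, C.H. & Tsitsiklis, J.N. (1987) The complexity of Markov decision processes. *Mathematics of Operations Research* 12:441-450.

Puterman, M.L. (1994) *Markov Decision Processes*. Wiley.

Solomyak, B. (1995) On the random series $\sum\pm\lambda^n$ (an Erdős problem). *Annals of Math.* 142:611-625.

Wu, Z. & He, Q. (2020) Optimal switching sequence for switched linear systems. arXiv:1805.04677.

## Appendix

The proof borrows several ideas. Exchanging parts of optimal sequences goes back to Aubry and Le Daeron (1983), and Bochi and Rams (2016) used a related restriction to prove zero entropy for certain $2\times2$ matrix products. Randomizing translations and a contraction ratio follows Falconer (1988) and Solomyak (1995). Lemma 4 counts words by their branch points, as in Cassaigne (1997). Lemma 5 counts four-cycles in the manner of Kővári, Sós, and Turán (1954).

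**Coordinates.** Write a distribution as $b_0+\beta$, where $b_0$ is uniform and the row vector $\beta$ has sum zero. Give such vectors half the $\ell^1$ norm. The dual space consists of column vectors $\alpha$ modulo constants, with the span as norm. Fix dual bases of the two spaces.

Action $a$ moves $\beta$ to $t_a+\beta Q_a$ and earns $\mu_a+\beta q_a$. Here $Q_a$ is the restriction of $P_a$ to vectors of sum zero, $t_a=b_0P_a-b_0$, $\mu_a=b_0r_a$, and $q_a$ is the class of $r_a$.

In the family (2) we have $Q_a=\lambda Q_a^0$, where $\lambda=1-\varepsilon$ and $Q_a^0$ is a fixed invertible matrix of norm at most 1. For each $\lambda$, the map from $(\pi,r)$ to $(t,q,\mu)$ is an invertible affine change of coordinates. We may therefore use the parameter $\theta=(\lambda,t,q,\mu)$.

Fix $0<\lambda_0<\rho<1$ and $R\ge1$, and let $\Theta$ be the set on which

$$\lambda_0\le\lambda\le\rho,\qquad \|t_a\|,\ \|q_a\|,\ |\mu_a|\le(1-\rho)R\quad(a\in A).$$

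Countably many such sets cover all parameters, with $R$ as large as we please. Enlarging $R$ only adds survivors. The arguments up to the Proposition do not require $\theta$ to come from stochastic matrices. The letter $C$ denotes constants that do not depend on words or their lengths.

For $w=a_1\cdots a_m$, put $Q_w=Q_{a_1}\cdots Q_{a_m}$. By invertibility there is $\sigma\in(0,1)$ such that, throughout $\Theta$,

$$\sigma^{|w|}\le\|Q_w\|\le\rho^{|w|}.$$

Define $\beta\cdot a=t_a+\beta Q_a$ and $a\cdot\alpha=q_a+\gamma Q_a\alpha$. Composing these maps defines $t_w$ and $q_w$ through

$$\beta\cdot w=t_w+\beta Q_w,\qquad w\cdot\alpha=q_w+\gamma^{|w|}Q_w\alpha .$$

Both maps preserve the ball of radius $R$. The value of $w$ from $\beta$ with terminal reward $\alpha$ is

$$J_w(\beta,\alpha)=\sum_{i=0}^{m-1}\gamma^i\big(\mu_{a_{i+1}}+(\beta\cdot a_1\cdots a_i)\,q_{a_{i+1}}\big)+\gamma^m(\beta\cdot w)\alpha .$$

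It is affine in $\beta$ with slope $w\cdot\alpha$, and affine in $\alpha$ with slope $\gamma^m(\beta\cdot w)$. For $|w|=|w'|$ it follows that

$$J_{uwv}(\beta,\alpha)-J_{uw'v}(\beta,\alpha)=\gamma^{|u|}\big[J_w(\beta\cdot u,v\cdot\alpha)-J_{w'}(\beta\cdot u,v\cdot\alpha)\big].\tag{4}$$

Call $w$ *admissible*, with *witness* $(\beta,\alpha)$, if $\|\beta\|,\|\alpha\|\le R$ and $w$ maximizes $J_w(\beta,\alpha)$ among words of its length. Let $L_m(\theta)$ be the set of admissible words of length $m$, and $L_{\le m}(\theta)$ the set of those of length at most $m$, including the empty word. By (4), if $uwv$ has witness $(\beta,\alpha)$, then $w$ has witness $(\beta\cdot u,v\cdot\alpha)$. So every contiguous subword of an admissible word is admissible.

A *family* of length $m$ is a subset of $L_m(\theta)$ with a chosen witness for each word. For a member $w=a_1\cdots a_m$ with witness $(\beta,\alpha)$, put

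$$\beta_i(w)=\beta\cdot a_1\cdots a_i,\qquad\alpha_i(w)=a_{i+1}\cdots a_m\cdot\alpha.$$

The family is *nearly monotone* if, for all members $w,w'$ and all $0\le i\le m$,

$$\big(\beta_i(w)-\beta_i(w')\big)\big(\alpha_i(w)-\alpha_i(w')\big)\ \ge\ -R^2(\rho\sigma)^m.\tag{5}$$

It is *monotone* if the left side is always nonnegative. Fix an integer $K\ge2$ with $\rho^K\le\gamma\rho\sigma/8$.

**Lemma 1:** *A family whose witnesses all have the same $\beta$ is monotone. If $m\ge1$ and $|z|\ge Km$, the words $w$ of length $m$ for which $zw$ is admissible form a nearly monotone family, for suitable witnesses.*

**Proof:** Let $w,w'$ have witnesses whose first components satisfy $\|\beta-\beta'\|\le\eta$. Let $u,u'$ be their prefixes of length $i$, and put $\Delta=J_u-J_{u'}$. By (4),

$$\Delta(\beta,\alpha_i(w))\ge0\ge\Delta(\beta',\alpha_i(w')).$$

The slope of $\Delta$ in its first argument has norm at most $2R$, so $\Delta(\beta,\alpha_i(w'))\le2R\eta$. Subtracting gives

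$$\gamma^i(\beta\cdot u-\beta\cdot u')\big(\alpha_i(w)-\alpha_i(w')\big)\ge-2R\eta .$$

Since $\|\beta\cdot u'-\beta'\cdot u'\|\le\eta$, the left side of (5) is at least $-4R\eta\gamma^{-m}$.

Taking $\eta=0$ proves the first claim. For the second, use the witnesses $(\beta\cdot z,\alpha)$ inherited from the words $zw$. We may take $\eta=2R\rho^{Km}$, and (5) follows from the choice of $K$. $\square$

For $\ell\ge1$, an *$\ell$-pattern* is a tuple of words $(u,u',w,v,v')$ such that $|u|=|u'|\ge\ell$, $|v|=|v'|\ge\ell$, the last letters of $u,u'$ differ, and the first letters of $v,v'$ differ. The word $w$ may be empty. A family *contains* the pattern if each of

$$uwv,\qquad u'wv',\qquad uwv',\qquad u'wv$$

occurs in some member, all four starting at the same position. Put

$$\tau(\theta)=(t_u-t_{u'})\,Q_w\,(q_v-q_{v'}).$$

We say that $\theta$ *ties* the $\ell$-pattern if $|\tau(\theta)|\le9R^2\rho^\ell\|Q_w\|$.

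**Lemma 2:** *If a nearly monotone family at $\theta$ contains an $\ell$-pattern, then $\theta$ ties it.*

**Proof:** Apply (5) at the end of $w$ to the members containing $uwv$ and $u'wv'$. The two factors in (5) are $(t_u-t_{u'}+e)Q_w$ and $q_v-q_{v'}+e'$, with $\|e\|,\|e'\|\le2R\rho^\ell$. The vectors $t_u-t_{u'}$ and $q_v-q_{v'}+e'$ have norm at most $2R$. Hence

$$\tau\ge-R^2(\rho\sigma)^m-8R^2\rho^\ell\|Q_w\|\ge-9R^2\rho^\ell\|Q_w\|.$$

The members containing $uwv'$ and $u'wv$ give the same bound for $-\tau$. $\square$

**Lemma 3:** *There are $C,\kappa>0$ such that, for every $\ell$ and every $\ell$-pattern, the set of $\theta\in\Theta$ that tie it has measure at most $Ce^{-\kappa\ell}$.*

**Proof:** Let $a$ be the last letter of $u$ and $b$ the first letter of $v$. The vector $t_u$ is a sum of one term $t_{a'}Q_z$ for each suffix $a'z$ of $u$. There is a similar expansion of $q_v$ over prefixes. Thus

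$$t_u-t_{u'}=t_aS(\lambda)+t^\circ,\qquad q_v-q_{v'}=T(\lambda)q_b+q^\circ,$$

where $t^\circ,q^\circ$ involve neither $t_a$ nor $q_b$. The matrix polynomials $S,T$ have coefficients of norm at most 2. Because $u'$ does not end in $a$ and $v'$ does not begin with $b$, we have $S(0)=T(0)=I$.

Put $f=\det S\,\det T$, and fix $\rho<\rho_1<\rho_2<1$. Then $f(0)=1$, and $|f|\le C$ on the complex disc of radius $\rho_2$, uniformly over patterns. By Jensen's formula, $f$ has at most $N$ zeros $z_j$ in the disc of radius $\rho_1$, where $N\ge1$ is a constant.

The quotient $f/\prod_j(\lambda-z_j)$ is uniformly bounded on the disc of radius $\rho_2$, by the maximum principle. It has modulus at least 1 at the origin and no zeros in the disc of radius $\rho_1$. Harnack's inequality bounds its modulus uniformly from below on $[0,\rho]$. Therefore, for $\delta\in(0,1)$, the set of $\lambda\in[0,\rho]$ with $|f(\lambda)|<\delta$ has measure at most $C\delta^{1/N}$.

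For any other $\lambda$ we have $\|S^{-1}\|,\|T^{-1}\|\le C/\delta$. So some entry $(i,j)$ of $SQ_wT/\|Q_w\|$ has modulus at least $\delta^2/C$. Fix all coordinates of $\theta$ except $y=(t_a)_i$ and $y'=(q_b)_j$. Then

$$\tau/\|Q_w\|=(k_0y+k_1)y'+k_2y+k_3,\qquad|k_0|\ge\delta^2/C .$$

Let $\eta=\delta^4$. The set of $y$ with $|k_0y+k_1|<\delta^3$ has measure at most $C\delta$. For every other $y$, the set of $y'$ with $|\tau|\le\eta\|Q_w\|$ has measure at most $2\delta$.

By Fubini's theorem, the subset of $\Theta$ on which $|\tau|\le\eta\|Q_w\|$ has measure at most $C\eta^{1/(4N)}$. This bound is trivial for $\eta\ge1$. Take $\eta=9R^2\rho^\ell$. $\square$

**Lemma 4:** *Suppose a family $F$ of length $m\ge1$ contains no $\ell$-pattern with $|u|=|v|=\ell$. Then $|F|\le2|A|\,m\,|L_{\le\ell}(\theta)|^4$.*

**Proof:** Put $M=|L_{\le\ell}(\theta)|$. We may assume $m>\ell$. Let $F_j$ be the set of suffixes of length $j$ of members of $F$. Call $z\in F_j$ a *fork* if it is a suffix of two different words in $F_{j+1}$.

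For a fork $z$ with $j\le m-\ell$, choose words $u,u'$ of length $\ell$, with different last letters, such that $uz,u'z\in F_{j+\ell}$. Label $z$ by $u$, $u'$, and the last $\min(j,\ell)$ letters of $z$.

Two different forks in $F_j$ with the same label would first differ before their last $\ell$ letters. They would then begin with $wv$ and $wv'$, where $v,v'$ have length $\ell$ and different first letters. So $F$ would contain an excluded pattern.

Hence each such $F_j$ has at most $M^3$ forks, and $|F_{j+1}|\le|F_j|+|A|M^3$. It follows that $|F|\le M|F_{m-\ell}|\le M(1+m|A|M^3)$. $\square$

At this point there may be too many patterns for a union bound in Lemma 3. The next lemma removes that difficulty.

**Lemma 5:** *For almost every $\theta\in\Theta$, $\log|L_m(\theta)|=o(m)$.*

**Proof:** The numbers $|L_m(\theta)|$ are submultiplicative in $m$ and semialgebraic in $\theta$. So $\omega(\theta)=\lim_m m^{-1}\log|L_m(\theta)|$ exists and is measurable, and $|L_m(\theta)|\ge e^{\omega(\theta)m}$.

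Suppose $\omega(\theta)\ge\omega_0>0$ on a set of positive measure. Choose $\eta>0$ so that

$$\xi:=16(K+1)\eta<\min(\omega_0,\kappa).$$

By countable additivity, there are $\omega\ge\omega_0$, an integer $k$, and a set $\Lambda\subseteq A^k$ with $|\Lambda|\le e^{(\omega+\eta)k}$, such that

$$E=\{\theta:\ L_k(\theta)=\Lambda,\ \omega(\theta)\ge\omega\}$$

has positive measure.

Let $\ell$ be a large multiple of $k$. Put $m=4\ell$ and $N=e^{2(\omega+\eta)\ell}$. Let $U$ be the set of words of length $2\ell$ that are concatenations of words of $\Lambda$, so that $|U|\le N$.

Fix $\theta\in E$. We have $|L_{(K+1)m}(\theta)|\ge e^{\omega(K+1)m}$ and $|L_{Km}(\theta)|\le e^{(\omega+\eta)Km}$. Hence some word of length $Km$ has at least

$$e^{(\omega-K\eta)m}=N^2e^{-\xi\ell/4}$$

admissible continuations of length $m$. By Lemma 1 these form a nearly monotone family $F$.

Cut each member of $F$ in half, and regard $F$ as a bipartite graph on $U\times U$. By two applications of the Cauchy-Schwarz inequality, there are at least

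$$|F|^4/|U|^4\ge N^4e^{-\xi\ell}$$

quadruples $(y,y',z,z')\in U^4$ for which $yz,yz',y'z,y'z'$ all lie in $F$.

Call a quadruple *degenerate* if $y,y'$ share their last $\ell$ letters or $z,z'$ share their first $\ell$ letters. There are at most $2N^{7/2}\le2N^4e^{-\omega_0\ell}$ degenerate quadruples. Every other quadruple defines an $\ell$-pattern, whose middle word is the longest common suffix of $y,y'$ followed by the longest common prefix of $z,z'$.

By Lemma 2, for large $\ell$ each $\theta\in E$ ties the patterns of at least $\frac12N^4e^{-\xi\ell}$ quadruples. The set $U$ does not depend on $\theta$. Integrating this count over $E$ and applying Lemma 3 gives

$$\tfrac12N^4e^{-\xi\ell}\operatorname{vol}(E)\le N^4Ce^{-\kappa\ell}.$$

Since $\xi<\kappa$, this is false for large $\ell$. $\square$

We also need a standard consequence of cylindrical algebraic decomposition (Basu, Pollack, & Roy, 2006, Chapters 5 and 11). Given $s$ real polynomials of degree at most $d\ge2$ in variables $(\theta,z)$, the $\theta$-space can be partitioned into at most $(sd)^C$ cells, on each of which the set of sign vectors attained as $z$ varies is constant. Here $C$ depends only on the number of variables.

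**Proposition:** *For almost every $\theta\in\Theta$ there is $C$ such that every nearly monotone family of length $m\ge3$ has at most $m\exp(C(\log\log m)^2)$ members.*

**Proof:** Fix a small $\delta>0$. We prove the claim outside a set of measure $2\delta$. Constants may now depend on $\delta$.

By Lemma 5 and Egorov's theorem, there is $E_0\subseteq\Theta$, with complement of measure at most $\delta$, on which $m^{-1}\log|L_m|\to0$ uniformly. Put $W_\ell=\bigcup_{\theta\in E_0}L_\ell(\theta)$. If $|L_k|\le e^{\eta k}$ on $E_0$, then cutting words into blocks of length $k$ gives $|W_\ell|\le2^{|A|^k}|A|^ke^{\eta\ell}$. Hence

$$\log|W_\ell|=o(\ell).\tag{6}$$

*Removing ties.* Let $m_0=K$ and $m_{i+1}=m_i+\lfloor m_i/K\rfloor$. Then $m_{i+1}\le2m_i$, and $\log m_i$ is comparable to $i+1$. We define decreasing sets $E_i$.

Given $E_i$, let $M_i$ be the largest size of $L_{\le m_i}(\theta)$ for $\theta\in E_i$. Let $N_i$ be the number of different sets $L_{\le m_i}(\theta)$ that occur for $\theta\in E_i$. Put

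$$\ell_i=\big\lceil C_1(\log M_i+\log N_i+i+1)\big\rceil .$$

Obtain $E_{i+1}$ from $E_i$ by removing every parameter that ties an $\ell_i$-pattern with $u,u',v,v'\in W_{\ell_i}$ and $w\in\bigcup_{\theta\in E_i}L_{\le m_i}(\theta)$. By Lemma 3 and (6), the measure removed is at most

$$M_iN_i|W_{\ell_i}|^4\,Ce^{-\kappa\ell_i}\le C'M_iN_ie^{-\kappa\ell_i/2}.$$

For a sufficiently large constant $C_1$, this is at most $\delta2^{-i-1}$. So $\bigcap_iE_i$ has complement of measure at most $2\delta$.

Let $s_i=\max_{\theta\in E_{i+1}}\log|L_{\le\ell_i}(\theta)|$. By Lemmas 2 and 4, for $\theta\in E_{i+1}$ every nearly monotone family $F$ of length $1\le m\le m_i$ satisfies

$$|F|\le2|A|\,m\,e^{4s_i}.\tag{7}$$

*Counting words.* An admissible word with length in $(m_i,m_{i+1}]$ consists of an admissible prefix of length $m_i$ and a continuation of length at most $m_i/K$. Lemma 1 and (7) give

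$$M_{i+1}\le M_i\big(1+2|A|m_i^2e^{4s_i}\big).\tag{8}$$

*Counting sets of words.* Consider the $\theta\in E_i$ for which $L_{\le m_i}(\theta)$ equals a given set $\Lambda$. Every admissible word of length at most $m_{i+1}$ lies in the set $\Lambda\Lambda$ of concatenations of two words of $\Lambda$. In particular, this is true of every maximizer for any $(\beta,\alpha)$ in the balls of radius $R$. So admissibility at these lengths can be decided by comparisons within $\Lambda\Lambda$.

These comparisons involve at most $M_i^4$ polynomials $J_w-J_{w'}$, of degree at most $m_{i+1}+2$, in the variables $(\theta,\beta,\alpha)$. The balls are polytopes, described by a fixed number of further linear polynomials. The cell bound stated above gives

$$N_{i+1}\le N_i\,(M_im_i)^C.\tag{9}$$

*Solving the recurrences.* By (8) and (9), there are increasing sequences $X_i\ge\max(\log M_i,\,i+1)$ and $Y_i\ge\log N_i$ with

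$$X_{i+1}=X_i+C(i+1)+4s_i,\qquad Y_{i+1}=Y_i+CX_i,\qquad \ell_i\le C(X_i+Y_i).\tag{10}$$

We estimate these in two passes. Let $\eta\in(0,1)$. By (6), $s_i\le\eta^2(X_i+Y_i)+C_\eta$. Hence

$$X_{i+1}+\eta Y_{i+1}\le(1+C\eta)(X_i+\eta Y_i)+C'_\eta(i+1),$$

where $C$ does not depend on $\eta$. As $\eta$ is arbitrary, $X_i+Y_i=e^{o(i)}=m_i^{o(1)}$. In particular, $\ell_i\le m_i$ for large $i$, and $X_j\le Cm_j^{1/3}$ for all $j$.

For large $i$, let $j(i)\le i$ be the least index with $m_{j(i)}\ge\ell_i$. Then $m_{j(i)}\le2\ell_i$. Since $E_{i+1}\subseteq E_{j(i)}$,

$$s_i\le X_{j(i)}.\tag{11}$$

Write $Z_i=X_i+Y_i$. By (11), $s_i\le C\ell_i^{1/3}\le CZ_i^{1/3}$. Summing (10) gives, for $i\ge1$,

$$X_i\le C\big(i^2+iZ_i^{1/3}\big),\qquad Z_i\le C\,iX_i\le C\big(i^3+i^2Z_i^{1/3}\big).$$

Therefore $Z_i=O(i^3)$ and $X_i=O(i^2)$. It follows that $\ell_i=O(i^3)$ and $j(i)=O(\log i)$. Now (11) gives $s_i=O((\log i)^2)$.

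Given $m$, apply (7) with the least $i$ for which $m_i\ge m$. Since $i=O(\log m)$, the claim follows. $\square$

**Proof of Theorem 1:** Call a model *narrow* if, for every integer $R$, its monotone families satisfy the bound of the Proposition with some $C$. This property does not refer to the decomposition (2). The largest size of a monotone family of a given length is a semialgebraic function of the model, so the narrow models form a Borel set.

The Proposition shows that almost every model is narrow in sense (b). Almost every choice of $P^0$ is invertible, so by Fubini's theorem, for almost every $(\varepsilon,\pi)$ the model is narrow for almost every $(P^0,r)$. For fixed $(\varepsilon,\pi)$, equation (2) is an invertible affine change of variables whose image includes all transition matrices with entries at least $\varepsilon$. Letting $\varepsilon$ tend to zero proves sense (a).

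Up to a term that does not depend on $w$, the quantity in the pruning rule is $J_w(e_x-b_0,\alpha)$, where $\alpha$ is the class of $\varphi$. By Lemma 1, the survivors at depth $m$ below $x$ form a monotone family. This proves the bound on their number.

Building level $m$ requires $m^{1+o(1)}$ linear programs, each with $m^{1+o(1)}$ constraints. In fixed dimension, a linear program can be solved in a number of operations linear in the number of constraints (Megiddo, 1984). So the trees can be built to depth $H$ in $H^{3+o(1)}$ operations. They have $H^{2+o(1)}$ nodes, and evaluating (1) on these nodes for all $k\le H$ takes another $H^{3+o(1)}$ operations. $\square$

**Proof of Theorem 2:** Take a narrow model with positive transition probabilities, and a set $\Theta$ as above that contains it.

*Controllers that never sense.* The optimal discounted open-loop values are convex and $R$-Lipschitz in $\beta$, being suprema of affine functions with slopes of norm at most $R$. Subtract their values at $\beta=0$ and let the discount tend to 1 along a subsequence. By the Arzelà-Ascoli theorem we obtain a number $G_\infty$ and a convex $R$-Lipschitz function $h$ with

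$$G_\infty+h(\beta)=\max_a\,[\mu_a+\beta q_a+h(\beta\cdot a)].$$

Iterating gives, for every word $w$,

$$J_w(\beta,0)+h(\beta\cdot w)\le|w|G_\infty+h(\beta).\tag{12}$$

Starting from $\beta_0=e_x-b_0$, choose maximizing actions $a_1,a_2,\dots$. Put $\beta_i=\beta_0\cdot a_1\cdots a_i$ and $\alpha_i=\lim_m q_{a_{i+1}\cdots a_{i+m}}$. For $w=a_{i+1}\cdots a_{i+m}$, equality holds in (12) at $\beta_i$. Hence, for every $\beta$,

$$h(\beta)-h(\beta_i)\ge(\beta-\beta_i)q_w-R\rho^m\|\beta-\beta_i\|.$$

Letting $m\to\infty$ shows that $\alpha_i$ is a subgradient of $h$ at $\beta_i$. For any $w'$ of length $m$, (12) and the subgradient inequality give

$$J_{w'}(\beta_i,0)-J_w(\beta_i,0)\le h(\beta_{i+m})-h(\beta_i\cdot w')\le(\beta_{i+m}-\beta_i\cdot w')\,\alpha_{i+m}.$$

So $w$ has witness $(\beta_i,\alpha_{i+m})$. Each $\alpha_i$ has span at most $\max_a\operatorname{span}(r_a)/(1-\rho(P))$, so every prefix of $a_1a_2\cdots$ survives in the tree rooted at $x$.

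Subgradients of a convex function satisfy $(\beta_i-\beta_j)(\alpha_i-\alpha_j)\ge0$. Thus the subwords of length $m$ of $a_1a_2\cdots$, with one occurrence chosen for each, form a monotone family. Their number $N$ is at most $m^{1+o(1)}$.

There are therefore indices $m\le i<j\le m+N$ at which the same $m$ letters end. Then $\|\beta_i-\beta_j\|\le2R\rho^m$. The word $u=a_{i+1}\cdots a_j$ satisfies

$$J_u(\beta_i,0)=|u|G_\infty+h(\beta_i)-h(\beta_j)\ge|u|G_\infty-C\rho^m.$$

The fixed point of $\beta\mapsto\beta\cdot u$ lies within $2R\rho^m/(1-\rho)$ of $\beta_i$. So repeating $u$ earns average reward at least $G_\infty-C\rho^m$. This word is a final segment of a survivor of depth at most $m+N$, and we can keep that depth at most $D$ with $m=D^{1-o(1)}$.

Each of the $D^{3+o(1)}$ possible final segments can be evaluated in a constant number of operations, by extending the previous segment by one letter and solving for the fixed point.

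*Controllers that sense.* These are the stationary policies of a finite semi-Markov decision process with positive transition probabilities. Their best average reward is the least $G$ for which some $\varphi\in\mathbb R^n$ satisfies

$$\varphi(x)+|w|G\ge g(xw)-c+p(xw)\varphi\tag{13}$$

for all survivors with $1\le|w|\le D$. Choosing a tight constraint for each $x$ gives a best policy (Puterman, 1994, Section 11.4). This linear program takes $D^{2+o(1)}$ operations.

*Comparison with the optimum.* Paying for an extra observation at time $k$ gives a lower bound on $V_{k+l}$, and receiving a free one gives an upper bound. Since spans are at most $R$,

$$|V_{k+l}(x)-V_k(x)-V_l(x)|\le c+R .$$

Hence $G_c$ exists, does not depend on $x$, and satisfies $|V_k(x)-kG_c|\le c+R$. If $G_c\le G_\infty$, the loop constructed above proves the theorem.

Suppose $G_c>G_\infty$. By (12), $g(xw)\le|w|G_\infty+C$. Every maximizer $w$ in (1) therefore satisfies

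$$kG_c\le|w|G_\infty+(k-|w|)G_c+C,$$

where $C$ now depends on $c$. So $|w|$ is bounded independently of $k$. Once $D$ exceeds this bound, induction in (1) using (13) gives $V_k(x)\le kG+\varphi(x)+c-\min_y\varphi(y)$. Hence $G\ge G_c$, and a controller that senses is exactly optimal. $\square$

**Proof of Theorem 3:** We use the scalar coordinates of Section 4, with terminal reward $\beta\alpha$. The pruning rule allows every $\alpha\in[0,q_-]$.

Identify the actions with $\pm1$. For $w=a_1\cdots a_m$, let $d_+$ and $d_-$ count the occurrences of $++$ and $--$, and put $d=d_++d_-$. At the parameters (3),

$$J_w(2,1)=(m-1)-\tfrac12d_+-\tfrac72d_--\tfrac54a_1+\tfrac74a_m .$$

If $m$ is odd, $a_1=-1$, and $a_m=+1$, then $d$ is odd. The maximizers are therefore the words

$$w_j=(-)\,u^j\,(+)\,u^k\,(+),\qquad u=(+-),\quad j+k=(m-3)/2.$$

Every other word is worse by at least $(1+d)/4$.

Now move each parameter by at most $\eta$, and let $\alpha=1+O(\eta)$. Cut $w$ into its $d+1$ maximal alternating runs. After the first action of a run, $\beta$ is within $O(\eta)$ of the periodic orbit of the alternating sequence, and it then approaches that orbit geometrically. So $J_w$ changes by $m\Delta+O(\eta(1+d))$, where $\Delta$ is the change in the average reward of the alternating sequence. For small $\eta$, independently of $m$, every maximizer is still one of the $w_j$.

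Put $\Lambda=Q_+Q_-\in(0,1)$. Let $\beta^*$ and $\alpha^*$ be the fixed points of $\beta\mapsto\beta\cdot u$ and $\alpha\mapsto u\cdot\alpha$. Both equal $-1+O(\eta)$. Put $\alpha^\circ=q_-+Q_-\alpha^*$, so that $\alpha^*=q_++Q_+\alpha^\circ$ and $\alpha^\circ<q_-$. Summing a geometric series gives, for a constant $\Gamma$,

$$J_{u^j}(\beta,\alpha)=j\Gamma+(\beta-\beta^*)\alpha^*+\beta^*\alpha+\Lambda^j(\beta-\beta^*)(\alpha-\alpha^*).$$

Apply this formula to the two powers of $u$ in $w_j$. Up to terms that depend on $j,k$ only through $j+k$,

$$J_{w_j}(2,\alpha)=-B_1\Lambda^j-B_2(\alpha^\circ-\alpha)\Lambda^k,$$

where

$$B_1=\Lambda(2-t_+-Q_+\beta^*)(\alpha^\circ-\alpha^*)=(2+O(\eta))\Lambda,$$

$$B_2=Q_+(t_++Q_+\beta^*-\beta^*)=(2+O(\eta))Q_+ .$$

Take any $j_0\ge k_0\ge0$ with $j_0+k_0=(m-3)/2$, and set $\alpha=\alpha^\circ-(B_1/B_2)\Lambda^{j_0-k_0}$. Then $\alpha=1+O(\eta)$ and $0<\alpha<q_-$. The part of the value that depends on $j$ becomes

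$$-B_1\Lambda^{j_0}\big(\Lambda^{j-j_0}+\Lambda^{j_0-j}\big),$$

which has its unique maximum at $j=j_0$. There are at least $(m-3)/4$ choices of $j_0$. $\square$

The proof of Theorem 1 explains why finitely many parameters can control a tree of unbounded depth. A wide tree must contain sequences whose beginnings and ends can be recombined freely, and this forces a near tie. Outside a small set of models, only $\exp(O(\log^3m))$ words of length at most $m$ are admissible for any model at all. All relevant ties can then be excluded by looking only $O(\log^3m)$ actions to either side of a shared segment, which leaves few places for optimal sequences to branch.
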